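\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{center}
{\Large\bf Sharp Bounds for Inverses of Toeplitz Matrices with Bounded Symbols and the Stability of the Gohberg-Semencul Formula}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The error bounds for the Gohberg-Semencul formula (GSF) in [T. Feng, G. Wu, and Y. Wei. {\it Inexact shift-and-invert Arnoldi for Toeplitz matrix exponential}, arXiv:1503.04886] contain the 1-norms of two columns of the inverse, and these norms can grow with the order $n$ of the matrix. We ask how much growth a bound on the condition number allows. Let $T$ be a Toeplitz or block Toeplitz matrix with a symbol $w$ such that $\|w\|_{L^\infty}\|T^{-1}\|_2\le\kappa$, where $\kappa>1$, and let $\alpha=\pi^{-1}\arccos(1/\kappa)$. No symmetry, definiteness or smoothness is assumed. First, we prove that $T^{-1}/\|T^{-1}\|_2$, acting on polynomials on the unit circle, is bounded in $L^s$ for $\alpha<1/s<1-\alpha$, and that its $L^\infty$ norm is $\mathcal{O}(n^\alpha)$. The constants depend only on $\kappa$ and $s$. Both the interval and the exponent are the best possible. Second, if only $\|T\|_2\|T^{-1}\|_2\le\kappa$ is known, the same bounds hold with an explicit exponent that exceeds the optimal one by at most $1/(6\kappa^3)$. Third, for scalar matrices in the first class we show that the GSF amplifies small errors in the two columns, measured relative to the corner entry of $T^{-1}$, by $\mathcal{O}(n^\alpha)$ in the 1-norm and by $\mathcal{O}(n^{1/2+\alpha})$ in the 2-norm. Both orders are attained.\\
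{\bf Keywords:} Toeplitz matrix, Gohberg-Semencul formula (GSF), Condition number, Finite section method, Lifting theorem.
\end{abstract}

\section{Introduction}

Many fast algorithms in signal processing, integral equations and option pricing store the inverse of a Toeplitz matrix $T$ of order $n$ through the two vectors
\begin{equation}\label{xy}
x=T^{-1}e_1,\qquad y=T^{-1}e_n ,
\end{equation}
and apply it by the Gohberg-Semencul formula \cite{GS}. The shift-and-invert Arnoldi method of Lee, Pang and Sun \cite{LPS} for the Toeplitz matrix exponential is one of them. In practice $x$ and $y$ are inexact, so one needs to know how their errors pass through the formula.

Gutknecht and Hochbruck \cite{GH} gave a bound with an explicit factor $n$. Feng, Wu and Wei \cite{FWW} replaced it by a bound in terms of $\|x\|_1\|y\|_1$, and based a ``GSF condition number'' and a stopping criterion on it. However, $\|x\|_1$ equals $\sqrt n$ for some unitary Toeplitz matrices, so the dependence on $n$ has not disappeared. We shall see that the relevant quantity is the maximum modulus on the unit circle of the polynomials with coefficient vectors $x$ and $y$. The question is how large it can be when $T$ is well conditioned.

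For a positive symbol $1\le w\le K$, this is a form of Steklov's problem on the growth of orthogonal polynomials. For $K>2$, Nazarov proved a uniform $L^s$ bound with $s=2+c/K$, and hence the upper bound $n^{1/2-c'/K}$. Denisov constructed weights with growth $n^{1/2-CK^{-1/4}}$. Both results are in \cite{Den}. Alexis, Aptekarev and Denisov \cite{AAD} obtained $L^s$ bounds for Muckenhoupt weights. These works use the positivity of $w$, whereas the matrices in \cite{FWW,LPS} are non-Hermitian.

Without positivity, two general tools are available. Shneiberg's interpolation theorem \cite{Sh} gives an interval of exponents $s$ around $2$ in which invertibility persists, but it does not locate the endpoints. For a semi-infinite scalar Toeplitz operator, Nehari's theorem and the Devinatz-Widom criterion place the symbol, up to an outer factor, in a sector, and this leads to the number $\pi^{-1}\arccos(1/\kappa)$; see \cite{BS} for these tools. That argument needs the shift invariance of the Hardy space, which is lost for a finite matrix.

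In this paper, we prove that the same number is the exact exponent for finite Toeplitz and block Toeplitz matrices with $\|w\|_{L^\infty}\|T^{-1}\|_2\le\kappa$ (Theorems \ref{main} and \ref{sharp}). The hypothesis concerns a single matrix, and nothing is required of its principal submatrices. It follows that the finite section method for a bounded symbol converges in $H^s$, in a sharp range of $s$, as soon as the spectral condition numbers stay bounded (Corollary \ref{fs}). We also obtain the worst-case order in $n$ of the sensitivity of the GSF (Corollary \ref{gsfcor}). If only the spectral condition number of one matrix is known, we locate the exponent within $1/(6\kappa^3)$, but we do not determine it exactly. All constants depend on $\kappa$.

The proof attaches an analytic function to each solution of a Toeplitz system, by a lifting argument in the spirit of Cotlar and Sadosky \cite{CS} and of Katsnelson, Kheifets and Yuditskii \cite{KKY}. The main new step is Lemma \ref{sector}. There we rotate the two ends of the solution in opposite directions, and deduce that this function stays close to a sector of the optimal opening.

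Section 2 fixes the notation and recalls the GSF. Section 3 contains the upper bounds and their consequences. The examples in Section 4 show that the bounds are attained.

\section{Toeplitz matrices on the unit circle and the Gohberg-Semencul formula}

Let $m$ be the normalized arc measure on the unit circle, whose variable is $\zeta$. Fix a block size $\ell\ge1$. We write $|\cdot|$ for the Euclidean norm on $\C^\ell$ and for the induced matrix norm. Inner products are linear in the first argument.

Let $\PP_j$ be the space of polynomials of degree at most $j$ with coefficients in $\C^\ell$, and let $\Pi_nf=\sum_{j=0}^{n-1}\widehat f(j)\zeta^j$. A vector in $(\C^\ell)^n$ is identified with an element of $\PP_{n-1}$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the usual vector and matrix norms, while $\|\cdot\|_{L^s}$ is the norm in $L^s(m)$. The subharmonicity of $|z^np(1/z)|$ gives
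\begin{equation}\label{bern}
\|p\|_{L^s}\le\rho^{-n}\|p(\rho\,\cdot)\|_{L^s},\qquad p\in\PP_n,\quad 0<\rho<1,\quad 1\le s\le\infty .
\end{equation}

For a bounded $\ell\times\ell$ matrix function $w$, the matrix $T_n(w)=(\widehat w(i-j))_{i,j=0}^{n-1}$ acts on $\PP_{n-1}$ by $p\mapsto\Pi_n(wp)$. We call $w$ a {\it symbol} of $T$ if $T=T_n(w)$. Then $\|T\|_2\le\|w\|_{L^\infty}$. The following converse is of a well-known type \cite{BT,Ro}; we include a proof that is uniform in $\ell$.

\begin{lemma}\label{symbol}
Every block Toeplitz matrix $T$ has a symbol $w$ with $\|w\|_{L^\infty}\le3\|T\|_2$.
\end{lemma}

{\it Proof.}
Let $\|T\|_2=1$. After a permutation, the positive semidefinite matrix $\left[\begin{smallmatrix}I&T\\T^*&I\end{smallmatrix}\right]$ is block Toeplitz with blocks of order $2\ell$. The blocks of any positive semidefinite block Toeplitz matrix are Fourier coefficients of a positive semidefinite matrix measure \cite{BW}. We thus obtain such a measure $\left[\begin{smallmatrix}\nu_1&\tau\\\tau^*&\nu_2\end{smallmatrix}\right]$, where, for $|j|<n$, the coefficients of $\tau$ are the blocks of $T$ and those of $\nu_1,\nu_2$ are the blocks of $I$.

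Let $F_n(\theta)=\sum_{|j|<n}(1-|j|/n)e^{ij\theta}\ge0$. Then $\nu_1*F_n=\nu_2*F_n=I$. The kernel $V=2F_{2n}-F_n=(1+2\cos n\theta)F_n$ satisfies $\widehat V(j)=1$ for $|j|\le n$ and $|V|\le3F_n$. Hence $w=\tau*V$ is a symbol of $T$, and the Cauchy-Schwarz inequality gives $|w|\le3$.
$\hfill\Box$

\medskip
Now let $\ell=1$, and let $x=[x_0,\ldots,x_{n-1}]^{\rm T}$ and $y$ be given by (\ref{xy}). If $x_0\ne0$, the GSF \cite{GS} reads
\begin{equation}\label{gsf}
T^{-1}=\frac{B(x,y)}{x_0},\qquad B(x,y)=T_n(x)\,T_n(\zeta^{1-n}y)-T_n(\zeta y)\,T_n(\zeta^{-n}x).
\end{equation}
The four factors are triangular Toeplitz matrices. For approximations $\widetilde x,\widetilde y$ with $\widetilde x_0\neq0$, we write $\widetilde T^{-1}=B(\widetilde x,\widetilde y)/\widetilde x_0$, as in \cite{FWW}.

\section{Sharp bounds for the inverse of a Toeplitz matrix}

In this section $\kappa>1$, and $T$ is an invertible block Toeplitz matrix with $n\times n$ blocks of order $\ell$. We consider two hypotheses, each with its own exponent $\alpha$.
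\begin{itemize}
\item[(A)] $T$ has a symbol $w$ with $\|w\|_{L^\infty}\|T^{-1}\|_2\le\kappa$, and
$$\alpha=\alpha_A(\kappa)=\frac1\pi\arccos\frac1\kappa .$$
\item[(B)] $\kappa_2(T)=\|T\|_2\|T^{-1}\|_2\le\kappa$, and
$$\alpha=\alpha_B(\kappa)=\frac12-\frac2\pi\arcsin\frac1{2\kappa}.$$
\end{itemize}
Unless we say otherwise, the positive constants $C$, $C_1$, $c_1$ and those implied by $\mathcal{O}(\cdot)$ depend only on $\kappa$.

\subsection{A local form of the lower bound for $T$}

For $|z|<1$, let
$$
P_z(\zeta)=\frac{1-|z|^2}{|\zeta-z|^2},\qquad \langle f,g\rangle_z=\int\langle f,g\rangle P_z\,dm,\qquad \|f\|_z^2=\langle f,f\rangle_z .
$$
We write $f(z)=\int fP_z\,dm$ for the harmonic extension of $f$. Let $\Lambda_z$ be the projection onto $\PP_n$ that is orthogonal for $\langle\cdot,\cdot\rangle_z$, and define
$$
\TT_z:\PP_n\to\PP_n,\qquad \TT_zq=\Lambda_z(wq).
$$
Note that $\PP_n$ has one more coefficient than the space on which $T=T_n(w)$ acts.

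For $q\in\PP_n$, put $a_q=q$ and $b_q=\bar\zeta^nq$. Then $a_q(z)$ is analytic in $z$ and $b_q(z)$ is anti-analytic. Let
$$
\mathcal{G}=\{g\in L^2:\ \widehat g(j)=0\ \text{ for }0<j<n\}.
$$
Each $g\in\mathcal{G}$ has a unique decomposition $g=d+\zeta^nc$ with $c\in H^2$ and $d\in\overline{H^2}$. For $q\in\PP_n$, the function $\langle d,a_q\rangle$ is anti-analytic and $\langle c,b_q\rangle$ is analytic. Therefore $\langle g,q\rangle_z=\langle d(z),a_q(z)\rangle+\langle c(z),b_q(z)\rangle$, that is,
\begin{equation}\label{proj}
\Lambda_zg=d(z)+\zeta^nc(z).
\end{equation}

\begin{lemma}\label{lift}
Suppose that $w$ is bounded and that $\|T_n(w)p\|_2\ge\varepsilon\|p\|_2$ for all $p\in\PP_{n-1}$. Then there is an analytic $2\ell\times2\ell$ matrix function $\Phi$ in the unit disk such that
\begin{equation}\label{local}
\|\TT_zq-d_0-\zeta^nc_0\|_z^2-\varepsilon^2\|q\|_z^2+2\Re\big\langle\Phi(z)\big(a_q(z),c_0\big),\big(b_q(z),d_0\big)\big\rangle\ge0
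\end{equation}
for all $|z|<1$, $q\in\PP_n$ and $c_0,d_0\in\C^\ell$.
\end{lemma}

{\it Proof.}
Let $\mathcal{X}=\PP_n\times\mathcal{G}$. For $\xi=(q,g)$ and $\xi'=(q',g')$ in $\mathcal{X}$, and a continuous scalar function $\chi$ on the circle, put
$$
I[\chi](\xi,\xi')=\int\chi\,\big(\langle wq-g,wq'-g'\rangle-\varepsilon^2\langle q,q'\rangle\big)\,dm .
$$
Let $\mathcal{Y}=\{(q,g)\in\mathcal{X}:\ q\in\PP_{n-1},\ \widehat g(0)=0\}$, so that $\mathcal{X}=\mathcal{Y}+\zeta\mathcal{Y}$. If $(q,g)\in\mathcal{Y}$, then $\Pi_n(wq-g)=T_n(w)q$. Hence $I[1]$ is positive semidefinite on $\mathcal{Y}$. Factor out its null vectors and complete, and denote the class of $\xi\in\mathcal{Y}$ by $[\xi]$.

The map $[\xi]\mapsto[\zeta\xi]$, defined when both $\xi$ and $\zeta\xi$ belong to $\mathcal{Y}$, is isometric. It extends to a unitary operator $U$ on a possibly larger Hilbert space. The formula
$$
\iota(\xi+\zeta\xi')=[\xi]+U[\xi'],\qquad \xi,\xi'\in\mathcal{Y},
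$$
defines a linear map on $\mathcal{X}$, because $\xi+\zeta\xi'=0$ implies $\zeta\xi'\in\mathcal{Y}$ and $U[\xi']=-[\xi]$. Put
$$
D[\chi](\xi,\xi')=\langle\chi(U)\iota\xi,\iota\xi'\rangle-I[\chi](\xi,\xi').
$$
For $\xi,\xi'\in\mathcal{Y}$ and scalar polynomials $\lambda,\lambda'$ of degree at most one, we have
\begin{equation}\label{rules}
D[1](\xi,\xi')=0,\qquad D[\chi](\lambda\xi,\lambda'\xi')=D[\chi\lambda\overline{\lambda'}](\xi,\xi').
\end{equation}

Fix $z$. For $\xi=(q,d+\zeta^nc)$, let
$$
X_+\xi=(a_q(z),c(z)),\qquad X_-\xi=(b_q(z),d(z)).
$$
The map $(X_+,X_-)$ is onto $\C^{2\ell}\times\C^{2\ell}$, as one sees by taking $q$ and $g$ in $\C^\ell+\zeta^n\C^\ell$. Dividing out the zero at $z$ shows that
$$
\ker X_-=(1-\bar z\zeta)\mathcal{Y},\qquad \ker X_+=(\zeta-z)\mathcal{Y}.
$$
Since $P_z|1-\bar z\zeta|^2=P_z|\zeta-z|^2$ is constant, (\ref{rules}) shows that the Hermitian form $D[P_z]$ vanishes on each of these two kernels. Consequently, for $\xi_1\in\ker X_-$ and $\xi_2\in\ker X_+$, the number $D[P_z](\xi_1,\xi_2)$ depends only on $X_+\xi_1$ and $X_-\xi_2$. We write it as $\langle\Phi(z)X_+\xi_1,X_-\xi_2\rangle$. The two kernels span $\mathcal{X}$, and $P_z(U)\ge0$, so
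\begin{equation}\label{lifted}
I[P_z](\xi,\xi)+2\Re\langle\Phi(z)X_+\xi,X_-\xi\rangle=\langle P_z(U)\iota\xi,\iota\xi\rangle\ge0,\qquad\xi\in\mathcal{X}.
\end{equation}

Next we show that $\Phi$ is analytic. Given $u=(u_1,u_2)$ and $v=(v_1,v_2)$ in $\C^{2\ell}$, take the elements $\xi=(u_1,\zeta^nu_2)$ and $\xi'=(\zeta^{n-1}v_1,\bar\zeta v_2)$ of $\mathcal{Y}$. Then
$$
X_+\big((1-\bar z\zeta)\xi\big)=(1-|z|^2)u,\qquad X_-\big((\zeta-z)\xi'\big)=(1-|z|^2)v .
$$
Moreover,
$$
P_z(\zeta)(1-\bar z\zeta)(\bar\zeta-\bar z)=\frac{(1-|z|^2)^2}{\zeta-z}-(1-|z|^2)\bar z .
$$
By (\ref{rules}), we get $\langle\Phi(z)u,v\rangle=D[(\zeta-z)^{-1}](\xi,\xi')$, which is analytic in $z$.

Finally, let $h=wq-\TT_zq$. It is orthogonal to $\PP_n$ for $\langle\cdot,\cdot\rangle_z$. Testing with $(\zeta-z)(1-\bar z\zeta)\PP_{n-2}$ shows that $h\in\mathcal{G}$. By (\ref{proj}), both components of $h$ vanish at $z$. Now (\ref{lifted}) with $\xi=(q,\,h+d_0+\zeta^nc_0)$ is (\ref{local}).
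$\hfill\Box$

\subsection{A sector estimate for the solution of a Toeplitz system}

We scale $T$ so that $\|T^{-1}\|_2=\kappa$, and put $\varepsilon=1/\kappa$. In case (A) we then have $\|w\|_{L^\infty}\le1$. In case (B) we have $\|T\|_2\le1$, and we choose a symbol with $\|w\|_{L^\infty}\le3$ by Lemma \ref{symbol}. Define $\psi=\pi/2-\pi\alpha\in(0,\pi/2)$ and a number $t$, so that
\begin{equation}\label{psi}
\text{(A):}\quad\sin\psi=\varepsilon,\quad t=\cos\psi;\qquad\qquad\text{(B):}\quad2\sin(\psi/2)=\varepsilon,\quad t=1 .
\end{equation}

\begin{lemma}\label{sector}
Under the above normalization, let $f\in L^2$ and $p=T^{-1}\Pi_nf$. There is a scalar analytic function $Q$ in the unit disk with the following property. If $\delta=|z|^n\le1/2$ and
$$
\mathcal{R}=\delta\|p\|_z^2+\|f\|_z\big(\|p\|_z+\|f\|_z\big),
$$
then
\begin{align}
|Q(z)|&\le C\big(\|p\|_z+\|f\|_z\big)^2,\label{q1}\\
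\Re Q(z)&\ge c_1\|p\|_z^2-C\mathcal{R},\label{q2}\\
\Re\big(e^{\pm i\psi}Q(z)\big)&\ge-C\mathcal{R}.\label{q3}
\end{align}
\end{lemma}

{\it Proof.}
The function $wp-f$ belongs to $\mathcal{G}$; write it as $d+\zeta^nc$. With $\Phi$ from Lemma \ref{lift}, define
$$
Q(z)=2\big\langle\Phi(z)\big(a_p(z),tc(z)\big),\big(b_p(z),td(z)\big)\big\rangle .
$$
This function is analytic, because the second argument is anti-analytic. Fix $z$ with $\delta\le1/2$ and write $\TT=\TT_z$. Operator norms and adjoints on $\PP_n$ refer to $\|\cdot\|_z$. We have $\|\TT\|\le\|w\|_{L^\infty}$.

\smallskip
{\it Step 1. The upper bound.} For constant vectors $u,v$,
\begin{equation}\label{gram}
(1-\delta)(|u|^2+|v|^2)\le\|u+\zeta^nv\|_z^2\le(1+\delta)(|u|^2+|v|^2).
\end{equation}
Any prescribed values of $a_q(z)$ and $b_q(z)$ are taken by some $q=u+\zeta^nv$ of comparable norm. Inserting such $q$ in (\ref{local}) gives $\|\Phi(z)\|\le C$. By (\ref{proj}),
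\begin{equation}\label{edge}
d(z)+\zeta^nc(z)=\TT p-\Lambda_zf .
\end{equation}
Thus $|c(z)|+|d(z)|\le C(\|p\|_z+\|f\|_z)$ by (\ref{gram}). Since $|a_p(z)|$ and $|b_p(z)|$ are at most $\|p\|_z$, we obtain (\ref{q1}).

\smallskip
{\it Step 2. A rotated test vector.} The maps $E_+q=a_q(z)$ and $E_-q=\zeta^nb_q(z)$ are the orthogonal projections of $\PP_n$ onto $\C^\ell$ and $\zeta^n\C^\ell$. They satisfy $\|E_+E_-\|=\|E_-E_+\|=\delta$. Let $S=E_+-E_-$ and $M_\pm=(I\pm S)/2$. Then $-I\le S\le I$ and $M_++M_-=I$. For $|\varphi|\le\psi$ and $\eta=e^{i\varphi/2}$, put
$$
R=\eta M_++\bar\eta M_-=\cos(\varphi/2)\,I+i\sin(\varphi/2)\,S .
$$
We have $\|R\|\le1$ and $\|R^{-1}\|\le\sqrt2$. Moreover, $E_+R$ and $RE_+$ are equal to $\eta E_++\mathcal{O}(\delta)$, while $E_-R$ and $RE_-$ are equal to $\bar\eta E_-+\mathcal{O}(\delta)$.

We apply (\ref{local}) to
$$
q=R^{-1}p,\qquad c_0=t\bar\eta\,c(z),\qquad d_0=t\eta\,d(z).
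$$
From $p=Rq$ we get
$$
a_q(z)=\bar\eta\,a_p(z)+\mathcal{O}(\delta\|p\|_z),\qquad b_q(z)=\eta\,b_p(z)+\mathcal{O}(\delta\|p\|_z).
$$
So the last term of (\ref{local}) is $\Re(e^{-i\varphi}Q(z))+\mathcal{O}(\mathcal{R})$. Also, $d_0+\zeta^nc_0$ differs from $tR\,(d(z)+\zeta^nc(z))$ by $\mathcal{O}(\delta(\|p\|_z+\|f\|_z))$. By (\ref{edge}),
$$
\TT q-d_0-\zeta^nc_0=(\TT-tR\TT R)q+\mathcal{O}\big(\delta\|p\|_z+\|f\|_z\big).
$$
Hence
\begin{equation}\label{key}
\Re\big(e^{-i\varphi}Q(z)\big)\ge\big(\varepsilon^2-\|\TT-tR\TT R\|^2\big)\|q\|_z^2-C\mathcal{R}.
\end{equation}

For $\varphi=0$ we have $R=I$ and $q=p$. The norm in (\ref{key}) is then zero in case (B), and at most $1-\cos\psi<\sin\psi=\varepsilon$ in case (A). This proves (\ref{q2}).

\smallskip
{\it Step 3. The extreme angles.} To prove (\ref{q3}), it remains to show that
\begin{equation}\label{goal}
\|\TT-tR\TT R\|\le\varepsilon+C\delta\qquad\text{for }\varphi=\pm\psi .
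\end{equation}
We have the identity
\begin{align}
\TT-tR\TT R={}&(1-te^{i\varphi})M_+\TT M_++(1-te^{-i\varphi})M_-\TT M_-\nonumber\\
&+(1-t)(M_+\TT M_-+M_-\TT M_+).\label{expand}
\end{align}
By (\ref{psi}), $|1-te^{i\varphi}|=\varepsilon$ in both cases, so we may write $1-te^{i\varphi}=\varepsilon\mu^2$ with $|\mu|=1$. Since $M_+^2+M_-^2=(I+S^2)/2\le I$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{pinch}
\|M_+Z_+M_++M_-Z_-M_-\|\le\max\{\|Z_+\|,\|Z_-\|\}
\end{equation}
for any operators $Z_\pm$.

In case (A), let $W=\mu M_++\bar\mu M_-$, which is a contraction. Then (\ref{expand}) becomes
$$
\TT-tR\TT R=\big(\varepsilon-(1-t)\big)\big(\mu^2M_+\TT M_++\bar\mu^2M_-\TT M_-\big)+(1-t)\,W\TT W .
$$
The two scalar coefficients are nonnegative and their sum is $\varepsilon$. As $\|\TT\|\le1$, (\ref{goal}) follows from (\ref{pinch}).

In case (B), the second line of (\ref{expand}) is absent. Let $K_\pm=I-E_\mp$. These are the orthogonal projections onto $(1-\bar z\zeta)\PP_{n-1}$ and $(\zeta-z)\PP_{n-1}$, respectively. Because $P_z|\zeta-z|^2$ is constant, the compression of $\TT$ to either space is unitarily equivalent to $T$. Thus $\|K_\pm\TT K_\pm\|\le1$. Furthermore, $M_\pm-K_\pm M_\pm=E_\mp E_\pm/2$, and therefore
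$$
M_\pm\TT M_\pm=M_\pm(K_\pm\TT K_\pm)M_\pm+\mathcal{O}(\delta).
$$
Again (\ref{goal}) follows from (\ref{pinch}).
$\hfill\Box$

\subsection{Bounds for the inverse in $L^s$ and in $L^\infty$}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\kappa>1$, and let $T$ satisfy {\rm(A)} or {\rm(B)}, with the corresponding exponent $\alpha$. Then
\begin{equation}\label{Linf}
\|T^{-1}\Pi_nf\|_{L^\infty}\le C(\kappa)\,n^{\alpha}\,\|T^{-1}\|_2\,\|f\|_{L^\infty},
\end{equation}
and, for $\alpha<1/s<1-\alpha$,
\begin{equation}\label{Ls}
\|T^{-1}\Pi_nf\|_{L^s}\le C(\kappa,s)\,\|T^{-1}\|_2\,\|f\|_{L^s}.
\end{equation}
The constants are independent of $n$ and of the block size $\ell$.
\end{theorem}

{\it Proof.}
We use the normalization and the notation of Lemma \ref{sector}. Note that $\|p\|_{L^2}\le\kappa\|f\|_{L^2}$ and $|p(z)|\le\|p\|_z$. We shall use the following consequence of $\psi=\pi/2-\pi\alpha$:
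\begin{equation}\label{arg}
\Re u>0\ \text{ and }\ \Re(e^{\pm i\psi}u)\ge-\sigma|u|,\ \ \sigma\ge0\quad\Longrightarrow\quad|\arg u|\le\pi\alpha+\frac\pi2\sigma .
\end{equation}

{\it Proof of {\rm(\ref{Linf})}.} Let $\|f\|_{L^\infty}\le1$, so that $\|f\|_z\le1$. By (\ref{q1}) and (\ref{q2}), there are constants $L\ge1$ and $M>0$ such that, in the disk $\Omega=\{|z|^n\le e^{-L}\}$, both $\Re(Q+M)$ and $|Q+M|$ are comparable to $(1+\|p\|_z)^2$. Let $h_0=(Q+M)^{1/2}$ be the principal root. From (\ref{q3}) and (\ref{arg}),
$$
|\arg h_0(z)|\le\frac{\pi\alpha}2+C_1\delta+\frac{C_1}{|h_0(z)|},\qquad z\in\Omega .
$$
Increase $L$ so that $C_1e^{-L}\le\pi/4$. Then $h_0(z)$ lies within distance $C_1$ of the convex cone $\{|\arg u|\le\pi\alpha/2+C_1\delta\}$. This cone contains the disk of radius $C_1$ centered at $M'=C_1/\sin(\pi\alpha/2)$. So the analytic function $h=h_0+M'$ satisfies
\begin{equation}\label{h}
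|\arg h(z)|\le\frac{\pi\alpha}2+C_1|z|^n,\qquad C^{-1}\le\frac{|h(z)|}{1+\|p\|_z}\le C,\qquad z\in\Omega .
\end{equation}

To prevent the term $C_1|z|^n$ from affecting the exponent, we use the map
$$
F(\omega)=\omega\exp\Big(-\frac Ln-\sqrt{\frac{1-\omega}n}\Big),\qquad|\omega|\le1 .
$$
It satisfies $F(0)=0$ and $|F(\omega)|^n\le\exp\big(-L-\sqrt{n|1-\omega|/2}\big)$. For $|\lambda|=1$, the function $H(\omega)=\log h(\lambda F(\omega))$ is analytic in the unit disk and continuous in its closure. For $r=e^{-1/n}$, the Schwarz formula gives
$$
\Re H(r)-\Re H(0)=\frac1{2\pi}\int_{-\pi}^{\pi}\Im H(e^{i\theta})\,k_r(\theta)\,d\theta,\qquad k_r(\theta)=\frac{2r\sin\theta}{1-2r\cos\theta+r^2}.
$$
Here $|k_r|\le4n$, and
$$
\frac1{2\pi}\int_{-\pi}^\pi|k_r|\,d\theta=\frac2\pi\log\frac{1+r}{1-r}\le\frac2\pi\log(4n).
$$
Since $\int_{-\pi}^\pi|F(e^{i\theta})|^n\,d\theta\le C/n$, it follows from (\ref{h}) that
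$$
\Re H(r)-\Re H(0)\le\alpha\log n+C .
$$
Also $|h(0)|\le C$. Thus $|p(z)|\le Cn^\alpha$ on the circle of radius $F(r)\ge e^{-(L+2)/n}$, and (\ref{bern}) yields (\ref{Linf}).

\smallskip
{\it Proof of {\rm(\ref{Ls})}.} Constants may now depend on $s$. The case $s=2$ is immediate. The adjoint of $T^{-1}\Pi_n$ is $(T^*)^{-1}\Pi_n$, and $T^*$ satisfies the same hypothesis as $T$. By duality it suffices to treat $2<s<1/\alpha$, and we may assume that $p\ne0$.

Choose $\theta_1$ with $\pi\alpha<\theta_1<\pi/s$. Let $\rho=e^{-L'/n}$, and let $E$ be the part of the circle $|z|=\rho$ on which $\|f\|_z\le e^{-L'}\|p\|_z$. On $E$ we have $\mathcal{R}\le3e^{-L'}\|p\|_z^2$. If $L'=L'(\kappa,s)$ is large enough, then Lemma \ref{sector} and (\ref{arg}) give
$$
|Q(z)|\ge\frac{c_1}2\|p\|_z^2,\qquad|\arg Q(z)|\le\theta_1,\qquad z\in E .
$$
On the rest of the circle, $\|p\|_z\le C\|f\|_z$ and $|Q(z)|\le C\|f\|_z^2$.

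Following the method of Pichorides \cite{Pi}, consider
$$
\Psi(u)=|u|^{s/2}\cos\Big(\frac s2\min\Big\{|\arg u|,\frac{2\pi}s\Big\}\Big).
$$
This function is of class $C^1$ in the plane. It is harmonic for $|\arg u|<2\pi/s$, and it equals the superharmonic function $-|u|^{s/2}$ elsewhere. Hence $\Psi$ is superharmonic. Since $s\theta_1/2<\pi/2$, the preceding bounds give
$$
\|p\|_z^s\le C\,\Psi(Q(z))+C'\|f\|_z^s,\qquad|z|=\rho ,
$$
with constants $C,C'$ depending on $\kappa$ and $s$.

We average over this circle. The mean of $\Psi(Q)$ is at most $\Psi(Q(0))\le C\|f\|_{L^2}^s$, by superharmonicity and (\ref{q1}). The mean of $\|f\|_z^s$ is at most $\|f\|_{L^s}^s$, by Jensen's inequality. Therefore $\|p(\rho\,\cdot)\|_{L^s}\le C\|f\|_{L^s}$, and (\ref{bern}) completes the proof.
$\hfill\Box$

\medskip
For a fixed symbol, the smaller exponent $\alpha_A$ applies to the ordinary condition numbers. Let $T(w)$ denote the Toeplitz operator with symbol $w$ on the Hardy space $H^s$.

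\begin{Cor}\label{fs}
Let $w$ be a bounded scalar or matrix function such that $\limsup_{n\to\infty}\kappa_2(T_n(w))\le\kappa$. If
$$
\Big|\frac1s-\frac12\Big|<\frac1\pi\arcsin\frac1\kappa ,
$$
then $T(w)$ is invertible on $H^s$, and $T_n(w)^{-1}\Pi_nf\to T(w)^{-1}f$ in $H^s$ for every $f\in H^s$.
\end{Cor}

{\it Proof.}
Choose $\kappa'>\kappa$ so that $\alpha_A(\kappa')<1/s<1-\alpha_A(\kappa')$. Since $\|T_n(w)\|_2\to\|w\|_{L^\infty}$, hypothesis (A) holds with $\kappa'$ for all large $n$. By (\ref{Ls}), the operators $T_n(w)^{-1}\Pi_n$ are uniformly bounded on $H^s$ for these $n$.

For a polynomial $u$ and all large $n$, we have $T_n(w)^{-1}\Pi_nT(w)u=u$. Hence $T(w)$ is bounded below on $H^s$. The same argument applies to its adjoint, so $T(w)$ is invertible. The convergence holds on the dense set of functions $T(w)u$, and therefore everywhere.
$\hfill\Box$

\subsection{The stability of the Gohberg-Semencul formula}

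In this subsection $\ell=1$. The next theorem shows that the sensitivity of the GSF is governed by the $L^\infty$ norms of $x$ and $y$.

\begin{theorem}\label{stab}
Let $T$ be an invertible Toeplitz matrix of order $n\ge2$ with $x_0\ne0$. If $\Delta=\|\widetilde x-x\|_1+\|\widetilde y-y\|_1\le|x_0|/2$, then
\begin{equation}\label{up}
\|\widetilde T^{-1}-T^{-1}\|_2\le\frac{4\Delta}{|x_0|}\Big(\max\{\|x\|_{L^\infty},\|y\|_{L^\infty}\}+\|T^{-1}\|_2\Big).
\end{equation}
Conversely, there is a vector $v\ne0$ such that, for $\widetilde x=x$ and any $\widetilde y\in y+\C v$,
\begin{equation}\label{low}
\|\widetilde T^{-1}-T^{-1}\|_2\ge\frac{\sqrt n\,\|x\|_{L^\infty}}{4|x_0|}\|\widetilde y-y\|_2\ge\frac{\|x\|_{L^\infty}}{4|x_0|}\|\widetilde y-y\|_1 .
\end{equation}
\end{theorem}

{\it Proof.}
The map $B$ in (\ref{gsf}) is bilinear, and $\|B(u,v)\|_2\le2\|u\|_{L^\infty}\|v\|_{L^\infty}$. With $u=\widetilde x-x$ and $v=\widetilde y-y$, we have
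$$
\widetilde x_0(\widetilde T^{-1}-T^{-1})=B(u,y)+B(x,v)+B(u,v)-u_0T^{-1}.
$$
Now (\ref{up}) follows from $\|\cdot\|_{L^\infty}\le\|\cdot\|_1$, $|\widetilde x_0|\ge|x_0|/2$ and $\Delta\le\|T^{-1}\|_2/2$.

For (\ref{low}), we use the generating function
$$
\sum_{i,j=0}^{n-1}B(x,v)_{ij}\,z^i\omega^j=\frac{\omega^{n-1}x(z)v(1/\omega)-z\omega^{n}v(z)x(1/\omega)}{1-z\omega}.
$$
Indeed, the numerator vanishes when $z\omega=1$, so the quotient is a polynomial of degree less than $n$ in each variable, and its coefficients are those given by (\ref{gsf}).

Choose $|\lambda|=1$ with $|x(\lambda)|=\|x\|_{L^\infty}$, and let $v_j=\bar\lambda^j\big(j-\frac{n-1}2\big)$. Then $v(\lambda)=0$ and $|v'(\lambda)|=\|v\|_2^2=n(n^2-1)/12$. Taking $\omega=\bar\lambda$ and letting $z\to\lambda$, we get
$$
n\|B(x,v)\|_2\ge|x(\lambda)|\,|v'(\lambda)|=\|x\|_{L^\infty}\|v\|_2^2 .
$$
Since $\|v\|_2\ge n^{3/2}/4$ and $\|v\|_1\le\sqrt n\|v\|_2$, this proves (\ref{low}).
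$\hfill\Box$

\medskip
As $x=T^{-1}\Pi_n1$ and $y=T^{-1}\Pi_n\zeta^{n-1}$, Theorems \ref{main} and \ref{stab} give the following corollary.

\begin{Cor}\label{gsfcor}
Let $\ell=1$, $n\ge2$, and let $T$ satisfy {\rm(A)} or {\rm(B)}. Then
$$
\|x\|_{L^\infty}+\|y\|_{L^\infty}\le Cn^\alpha\|T^{-1}\|_2 .
$$
If moreover $x_0\neq0$ and $\Delta\le|x_0|/2$, then
\begin{equation}\label{rel}
\frac{\|\widetilde T^{-1}-T^{-1}\|_2}{\|T^{-1}\|_2}\le Cn^{\alpha}\frac{\Delta}{|x_0|}\le Cn^{1/2+\alpha}\,\frac{\|\widetilde x-x\|_2+\|\widetilde y-y\|_2}{|x_0|}.
\end{equation}
\end{Cor}

\begin{rem}
For errors measured in the 2-norm, the bound of Gutknecht and Hochbruck {\rm\cite{GH}} has the factor $n$ where {\rm(\ref{rel})} has $n^{1/2+\alpha}$. For errors measured in the 1-norm, the bound of {\rm\cite{FWW}} has $\|x\|_1$ and $\|y\|_1$ where {\rm(\ref{up})} has the $L^\infty$ norms. The 1-norms can be as large as $\sqrt n\,\|T^{-1}\|_2$, for instance for the unitary circulant with first column $(n^{-1/2}e^{2\pi ij^2/n})_j$ and $n$ odd. Since $\alpha<1/2$, both powers of $n$ are lowered for every fixed $\kappa$. The earlier bounds have explicit constants, and may be smaller for moderate $n$.
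\end{rem}

\section{Examples}

The examples of this section are worked out in closed form. They show that the exponents obtained under (A) cannot be improved, even for real scalar matrices.

\medskip
{\bf Example 1.} Let $\kappa>1$ and $\alpha=\alpha_A(\kappa)$. We take the classical Fisher-Hartwig symbol with one jump \cite{BS},
\begin{equation}\label{fh}
w(e^{i\theta})=e^{i\alpha(\theta-\pi)},\quad0<\theta<2\pi,\qquad\widehat w(j)=\frac{\sin\pi\alpha}{\pi(\alpha-j)} .
\end{equation}
Its Toeplitz matrices are Cauchy matrices, whose inverses are known explicitly.

\begin{theorem}\label{sharp}
For the symbol {\rm(\ref{fh})} and every $n$, the matrix $T=T_n(w)$ satisfies $\kappa_2(T)\le\|w\|_{L^\infty}\|T^{-1}\|_2\le\kappa$. Moreover,
\begin{equation}\label{exact}
\|x\|_{L^\infty}=\frac{\Gamma(1-\alpha)\Gamma(n+\alpha)}{\Gamma(n)}\sim\Gamma(1-\alpha)\,n^\alpha,\qquad x_0=\frac{\Gamma(n+\alpha)\Gamma(n-\alpha)}{\Gamma(n)^2}\to1 .
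\end{equation}
If $1<s<\infty$ and $1/s\notin(\alpha,1-\alpha)$, the operators $T_n(w)^{-1}\Pi_n$ are not uniformly bounded on $H^s$. Consequently, the exponents in {\rm(\ref{Linf})} and {\rm(\ref{rel})} and the range of $s$ in {\rm(\ref{Ls})} are optimal under {\rm(A)}, and so is the range in Corollary \ref{fs}.
\end{theorem}

{\it Proof.}
We have $|w|=1$ and $\Re w\ge\cos\pi\alpha=1/\kappa$, so $\|T^{-1}\|_2\le\kappa$. Let $N=n-1$ and $r(u)=\sum_{j=0}^Nx_j/(u+\alpha+j)$. The system $Tx=e_1$ says that $r(0)=\pi/\sin\pi\alpha$ and $r(-1)=\cdots=r(-N)=0$. Hence
$$
r(u)=\gamma_n\frac{\prod_{i=1}^N(u+i)}{\prod_{j=0}^N(u+\alpha+j)},\qquad\gamma_n=\frac{\Gamma(1-\alpha)\Gamma(n+\alpha)}{\Gamma(n)} .
$$
Letting $u\to\infty$ gives $\sum_jx_j=\gamma_n$. In terms of rising factorials, the residues are
$$
x_j=\gamma_n\,\frac{(\alpha)_j}{j!}\,\frac{(1-\alpha)_{N-j}}{(N-j)!}>0 .
$$
This proves (\ref{exact}). Thus (\ref{Linf}) is attained in order by $f=1$, and both bounds in (\ref{rel}) are attained in order by (\ref{low}).

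For fixed $j$ we have $x_j\to(\alpha)_j/j!$, which is the $j$-th Taylor coefficient of $(1-z)^{-\alpha}$. This function does not belong to $H^{1/\alpha}$. By weak compactness, $\|x\|_{L^s}\to\infty$ for $s\ge1/\alpha$.

Finally, the isometry $f\mapsto\zeta^{n-1}\bar f$ of $L^s$ intertwines $T^{-1}\Pi_n$ with its adjoint. So $T^{-1}\Pi_n$ has the same norm on $L^s$ and on its dual space, and these norms are unbounded for $1/s\ge1-\alpha$ as well. The same holds on $H^s$, since $T^{-1}\Pi_n$ factors through the Riesz projection, which is bounded on $L^s$.
$\hfill\Box$

\medskip
{\bf Example 2.} We return to the shift-and-invert Arnoldi method, in which $T=I+\gamma A$ with $\gamma>0$. Suppose that $A=T_n(g_A)$ for a scalar function with $\Re g_A\ge0$ and $|1+\gamma g_A|\le K$, where $K>1$. Then $\|T^{-1}\|_2\le1$, so (A) holds with $\kappa=K$. Also
$$
|x_0|\ge\Re\langle Tx,x\rangle\ge\|x\|_2^2\ge K^{-2}.
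$$
Let $r_x=e_1-T\widetilde x$ and $r_y=e_n-T\widetilde y$. If $\sqrt n\,(\|r_x\|_2+\|r_y\|_2)\le K^{-2}/2$, then Corollary \ref{gsfcor} gives
$$
\|\widetilde T^{-1}-T^{-1}\|_2\le C(K)\,n^{1/2+\alpha_A(K)}\big(\|r_x\|_2+\|r_y\|_2\big).
$$
The choice $1+\gamma g_A=Kw$, with $w$ from (\ref{fh}) and $\kappa=K$, belongs to this class and attains the order by (\ref{low}). Therefore, to guarantee a small error $tol$ in the inverse, residuals of order $tol\cdot n^{-1/2-\alpha_A(K)}$ are sufficient, and in the worst case they are necessary. This statement concerns the operator norm; the error on a particular Arnoldi vector may be smaller.

\medskip
{\bf Example 3.} Let $\alpha^*(\kappa)$ be the infimum of the exponents for which (\ref{Linf}) holds for all Toeplitz matrices with $\kappa_2(T)\le\kappa$. Theorems \ref{main} and \ref{sharp} give
$$
\alpha_A(\kappa)\le\alpha^*(\kappa)\le\alpha_B(\kappa)\le\alpha_A(\kappa)+\frac1{6\kappa^3}.
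$$
For the last inequality, note that $\pi(\alpha_B-\alpha_A)=\arcsin\varepsilon-2\arcsin(\varepsilon/2)$ with $\varepsilon=1/\kappa$. This is a power series with nonnegative coefficients that starts at $\varepsilon^3$ and equals $\pi/6$ at $\varepsilon=1$. In particular,
$$
\alpha^*(\kappa)=\frac12-\frac1{\pi\kappa}+\mathcal{O}(\kappa^{-3}),\qquad\kappa\to\infty ,
$$
with an absolute implied constant. Table 1 lists some values of the two bounds.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\kappa$&$\sqrt2$&$2$&$5$&$10$\\\hline
$\alpha_A(\kappa)$&$0.25000$&$0.33333$&$0.43591$&$0.46812$\\
$\alpha_B(\kappa)$&$0.26995$&$0.33914$&$0.43623$&$0.46816$\\\hline
\end{tabular}

\smallskip
{\small{\bf Table 1, Example 3:} Lower and upper bounds for $\alpha^*(\kappa)$, rounded to five decimals.}
\end{center}

\section{Conclusion}

For Toeplitz and block Toeplitz matrices with $\|w\|_{L^\infty}\|T^{-1}\|_2\le\kappa$, where $\kappa>1$, the number $\alpha=\pi^{-1}\arccos(1/\kappa)$ determines both the interval of $s$ in which the normalized inverses are uniformly bounded in $L^s$ and their largest growth in $L^\infty$. In the scalar case it also determines the worst-case dependence on $n$ of the error in the Gohberg-Semencul formula.

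Two questions are not settled here. The first is the exact value of $\alpha^*(\kappa)$, for which our bounds are far apart when $\kappa$ is close to $1$. The second is the best dependence of the constants on $\kappa$, which matters when the condition number grows with $n$.

\end{document}
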